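# Limits of local adaptation in dynamic nonparametric filtering, with application to volatility estimation

Claude

*Autonomous unpublished manuscript*

A common response to structural breaks is to use, at each time, the filter with the smallest recent prediction error. Cheng, Fan and Spokoiny tried this local choice on a trend that switches between two levels at random times. We determine how well it can perform in that model as the mean time $\mu$ between breaks grows, with the levels and the noise distribution held fixed. The candidates may form any finite family of averaging filters whose weights are nonincreasing and decay exponentially on their own time scale. Past errors may be summed over a window or discounted exponentially. Even if the family and the window are designed with knowledge of $\mu$, the mean squared filtering error is at least of order $\mu^{-3/4}(\log\mu)^{1/4}$. Three moving averages attain this order. On the full dyadic grid of moving averages, which contains these three, the best order is only $\mu^{-2/3}$, while the ideal local choice has error $O(\mu^{-1}\log\mu)$. The two exact orders also hold for volatility estimation with two regimes, Gaussian innovations and a power transformation of exponent at most one.

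## 1. Introduction

Filters such as moving averages and exponential smoothers depend on a parameter that determines how much of the past they remember. When the trend has breaks, no single value works well. A short memory is needed just after a break and a long one between breaks. It is therefore natural to choose the parameter afresh at each time, by minimizing the prediction error over the last $M$ observations.

Cheng, Fan and Spokoiny [2] proved an oracle inequality for selection by prediction error. In their §3.3 they argue from it that the local choice is nearly as good as its ideal counterpart, provided that the family of filters is not too large. Their Example 6 illustrates this on a two-level trend with random breaks. We ask how small the error can be made in that example, when both the family and $M$ are at our disposal.

The table gives the answer, for the filters described in Section 2 and a mean time $\mu\to\infty$ between breaks. Its first and last lines are elementary benchmarks. The middle lines are our results.

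| Method | Order of the mean squared filtering error |
|---|---|
| Best fixed filter | $\mu^{-1/2}$ |
| Local choice on the dyadic grid of windows, best $M$ | $\mu^{-2/3}$ |
| Local choice, best family and best $M$ | $\mu^{-3/4}(\log\mu)^{1/4}$ |
| Ideal local choice on the dyadic grid, fixed $M$ | at most $\mu^{-1}\log\mu$ |

Thus the local choice gains a power of $\mu$ over every fixed filter, but no design brings it within a logarithmic factor of the ideal. The best order is attained by deleting all but three windows from the dyadic grid. It cannot be improved by adding candidates, mixing kernels or discounting past errors exponentially.

Window selection by cross-validation under breaks was also proposed in [11]. Giraitis, Kapetanios and Price [3] justified the global choice under several kinds of structural change, and Hirano and Wright [5] derived asymptotic approximations under local parameter instability. A second line of work, going back to Lepski [7], compares windows by pairwise tests and comes within logarithmic factors of the best rates (see [6] and [8]). Han, Huang and Wang [4] use selection on a fixed validation window as a numerical benchmark, and prove upper bounds for a tournament in which each comparison has its own window. We know of no earlier lower bound for the local choice that is uniform over the family and the validation window, and of no earlier determination of its best rate.

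Section 2 describes the model and the filters. The bounds are proved in Section 3, where Theorems 1 and 2 are the main results. Section 4 treats volatility.

## 2. Problems of filtering under structural breaks

Let $(f_t)_{t\in\mathbb Z}$ be the stationary Markov chain on two levels $y_0<y_0+\Delta$ in which a *break* $f_t\ne f_{t-1}$ occurs at each time independently with probability $1/\mu$. We observe
$$Y_t=f_t+\xi_t. \tag{1}$$
Given $f$, the $\xi_t$ are independent and centered, and the law of $\xi_t$ depends only on $f_t$. The levels and the two noise laws do not depend on $\mu$.

Fix $B\ge1$. Call a law *regular* if its centered version $\xi$ satisfies $E\xi^2\ge1/B$ and $E\exp(\xi^2/B)\le2$. Writing KL for the Kullback–Leibler divergence, we assume:

**(C1)** Both conditional laws of $Y_t$ are regular.

**(C2)** Let $Q_0$ be the law of $Y_t$ given $f_t=y_0$. For each $a>0$ there is a regular law $Q_a$ with mean $y_0+a$, and $\sup_{0<a\le K}a^{-2}\mathrm{KL}(Q_a,Q_0)<\infty$ for every $K$.

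**Example 1** (*Gaussian noise*). If $\xi_t\sim N(0,\sigma^2)$, take $Q_a=N(y_0+a,\sigma^2)$. With levels $\pm1$, this is Example 6 of [2], observed at integer times.

Fix $A\ge e$. A nonnegative sequence $(w_j)$ with sum one is said to have *memory* $m\ge1$ if
$$w_j\le \frac Am\,e^{-j/m}\qquad\text{for all } j. \tag{2}$$
A *filter* is a nonincreasing sequence $w=(w_j)_{j\ge1}$ of this kind, with a specified memory $m(w)$. It estimates $f_t$ by
$$\widehat f_{t,w}=(w*Y)_t=\sum_{j\ge1}w_jY_{t-j}.$$

**Example 2** (*Moving average*). The average of the last $m$ observations is a filter with memory $m$.

**Example 3** (*Exponential and kernel smoothing*). The weights $(1-e^{-\lambda})e^{-\lambda(j-1)}$ have memory $\max(1,1/\lambda)$. More generally, let $\phi\ge0$ be nonincreasing, with $\phi(1)>0$ and $\sup_{x\ge0}e^x\phi(x)<\infty$. For $h\ge1$, weights proportional to $\phi(j/h)$ have memory $h$, with $A$ depending only on $\phi$.

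Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $A$, $B$ and the laws in (C1)–(C2), and $\mu$ is assumed to exceed such a constant. Weights with memory $m$ satisfy
$$\sum_{j>k}w_j\le Ae^{-k/m}\quad(k=0,1,\dots),\qquad \sum_j jw_j\le Cm,\qquad \frac cm\le\sum_jw_j^2\le\frac Am. \tag{3}$$
The lower bound holds because half of the mass lies on the first $Cm$ indices.

## 3. Local choice of filtering parameters

### 3.1. Local adaptation and its benchmarks

Let $\Lambda$ be a finite family of filters. Let $\omega=(\omega_i)_{i\ge0}$ be validation weights with memory $M$, not necessarily monotone. Both are nonrandom and may depend on $\mu$. The local choice is
$$\widehat w_t=\operatorname*{argmin}_{w\in\Lambda}\rho_t(w),\qquad \rho_t(w)=\sum_{i\ge0}\omega_i\big(Y_{t-i}-\widehat f_{t-i,w}\big)^2, \tag{4}$$
with ties broken in a fixed order.

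We call the case $\omega_1=\dots=\omega_M=1/M$ the *rolling window*. It uses only the data before $t$. The weights $\omega_0=\dots=\omega_{M-1}=1/M$ give the rule as displayed in (8) of [2], and geometric weights give discounted prediction errors. Our lower bounds cover all of these, and our upper bounds use the rolling window.

By stationarity it suffices to consider $t=0$. Write $\widehat w=\widehat w_0$, $\widehat m=m(\widehat w)$, $\widehat f_0=\widehat f_{0,\widehat w}$ and
$$\mathrm{MSFE}=E(\widehat f_0-f_0)^2.$$
The procedure commutes with the addition of a constant, so we take $y_0=0$ in this section. Let $-\tau$ be the time of the last break up to time $0$. Then $P(\tau=k)\le1/\mu$, and $P(\tau=k,f_0=0)\ge c/\mu$ for $0\le k\le\mu$.

A fixed filter with memory $m$ has variance of order $1/m$ and mean squared bias of order $\min(m/\mu,1)$. The lower bound on the bias follows from Lemma 3 below. Hence the best fixed filter has error of order $\mu^{-1/2}$.

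Let $\Lambda_{\rm dyad}$ consist of the moving averages whose windows are the powers of two in $[1,\mu]$. The ideal local choice of [2] minimizes $\sum_{0\le i<M}(\widehat f_{-i,w}-f_{-i})^2$. Its squared error at time $0$ is at most this sum, for any $w\in\Lambda_{\rm dyad}$. If $\tau\ge M$, the largest window not exceeding $\tau-M+1$ is unbiased at all $M$ times, and its sum has conditional mean at most $CM/\min(\tau-M+1,\mu)$. If $\tau<M$, any window gives $CM$. The ideal error is therefore at most $CM(M+\log\mu)/\mu$.

### 3.2. Properties of the local selector

We shall need to perturb the trend, so we first allow $Y=g+\xi$ with any bounded, possibly random, sequence $g$. Given $g$, the $\xi_s$ are independent, centered and regular. Put
$$\langle x,y\rangle=\sum_{i\ge0}\omega_ix_{-i}y_{-i},\qquad \|x\|^2=\langle x,x\rangle,\qquad (L^jx)_s=x_{s-j}.$$
Then $\widehat f_w-g=z_w-b_w$, where $z_w=w*\xi$ and $b_w=g-w*g$.

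Three elementary bounds will be used repeatedly. By (3), for $n,j\ge0$ and $h\ge1$,
$$\sum_{i:\,i+j>n}\omega_i\le C\exp\Big\{-\frac n{2(M+h)}+\frac j{2h}\Big\}. \tag{5}$$
If each $x_s$ is determined by $g$ and the noise before time $s$, orthogonality of martingale differences gives
$$E\langle\xi,x\rangle^2\le CM^{-1}E\|x\|^2. \tag{6}$$
By Jensen's inequality,
$$E\|\widehat f_w-g\|^2\le \frac C{m(w)}+\sum_jw_jE\|g-L^jg\|^2. \tag{7}$$

The first lemma controls the noise independently of the size of $\Lambda$. An empty maximum is zero.

**Lemma 1.** *For $h>0$ let*
$$Z_h=\max_{w\in\Lambda:\ m(w)\ge h}\Big(|z_{w,0}|+\|z_w\|+\sqrt M\,|\langle\xi,z_w\rangle|\Big).$$
*Then $EZ_h\le C/\sqrt h$.*

**Proof.** We may assume $h\ge1$. Suppose that partial sums $S_k=X_1+\dots+X_k$ satisfy $E(S_k-S_l)^4\le v^4(k-l)^2$ for $0\le l\le k$. The usual dyadic decomposition (see [9]) bounds the $L_4$-norm of $\max_{k\le2^p}|S_k|$ by
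$$v\sum_{q=0}^p2^{(p-q)/4}2^{q/2}\le Cv2^{p/2}.$$
Summing over dyadic ranges of $k$ shows that $\Xi=\sup_k|S_k|/(h+k)$ has $L_4$-norm at most $Cv/\sqrt h$. For $m(w)\ge h$, summation by parts gives
$$\Big|\sum_jw_jX_j\Big|\le\Xi\sum_k(w_k-w_{k+1})(h+k)=(hw_1+1)\,\Xi\le(A+1)\,\Xi.$$

Taking $X_j=\xi_{s-j}$ and $v=C$ gives $E\max_wz_{w,s}^2\le C/h$ for every $s$. This handles the first two terms. For the third, take $X_j=\langle\xi,L^j\xi\rangle$. Then $S_k-S_l$ is the sum of the martingale differences $\omega_{-s}\xi_s\sum_{l<j\le k}\xi_{s-j}$. By the Burkholder and Minkowski inequalities, its squared $L_4$-norm is at most $C(k-l)\sum_i\omega_i^2$. We may therefore take $v=C/\sqrt M$. ∎

The next lemma says that one good candidate excludes all filters that are much noisier.

**Lemma 2.** *Let $1\le\ell\le M$, and suppose that*
$$E\|g-L^jg\|^2\le\frac{C_0}\ell e^{j/\ell}\quad(j\ge1),\qquad \min_{w\in\Lambda}E\|\widehat f_w-g\|^2\le\frac{C_0}\ell. \tag{8}$$
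*Then $P(\widehat m\le x)\le C\sqrt{x/\ell}$ for all $x>0$, where $C$ depends also on $C_0$.*

**Proof.** The selector minimizes
$$D(w)=\rho_0(w)-\|\xi\|^2=\|z_w-b_w\|^2-2\langle\xi,z_w-b_w\rangle.$$
By (6) and (8), some $w^0\in\Lambda$ has $E|D(w^0)|\le C/\ell$.

Fix $1\le m\le\ell$ and let $\Lambda_m=\{w\in\Lambda:m/2<m(w)\le m\}$. Its members satisfy $w_j\le\bar w_j=(2A/m)e^{-j/m}$ and $D(w)\ge\frac12\|z_w\|^2-U$, where
$$U=\max_{w\in\Lambda_m}\big(\|b_w\|^2+2|\langle\xi,b_w\rangle|+2|\langle\xi,z_w\rangle|\big).$$
We have
$$\|b_w\|\le\sum_j\bar w_j\|g-L^jg\|,\qquad |\langle\xi,b_w\rangle|\le\sum_j\bar w_j|\langle\xi,g-L^jg\rangle|,$$
and $\sum_j\bar w_je^{j/(2\ell)}\le C$. Hence (6), (8) and Lemma 1 give $EU\le C/\sqrt{m\ell}$.

To bound $\|z_w\|$ from below, put
$$k=\lceil m\log(2A)\rceil,\qquad \zeta=\frac1k\sum_{j=1}^kL^j\xi,\qquad X_j=\langle L^j\xi,\zeta\rangle.$$
Given $g$, the mean of $X_j$ lies in $[1/(Bk),B/k]$ for $j\le k$ and is zero otherwise. Moreover, $X_j$ is a quadratic form in $\xi$ whose squared coefficients sum to $k^{-1}\sum_i\omega_i^2$, so its conditional variance is at most $C/(kM)$. Outside an event of probability $C\sqrt{m/\ell}$ we therefore have
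$$\sum_j\bar w_j\,|X_j-E(X_j\mid g)|\le\frac1{4Bk}.$$
Since $\sum_{j\le k}w_j\ge1/2$, this implies $\langle z_w,\zeta\rangle\ge1/(4Bk)$ for all $w\in\Lambda_m$. Since $\bar w_j\ge c/k$ for $j\le k$, it also implies $\|\zeta\|^2=k^{-1}\sum_{j\le k}X_j\le C/k$. By the Cauchy–Schwarz inequality, $\|z_w\|^2\ge c/m$ throughout $\Lambda_m$.

Markov's inequality for $U$ and $|D(w^0)|$ now gives $P(\widehat w\in\Lambda_m)\le C\sqrt{m/\ell}$. For $x\le\ell$, sum this over those $m=x,x/2,x/4,\dots$ that are at least one. For $x>\ell$ there is nothing to prove. ∎

By (7), Lemma 2 applies with $\ell=\min(h,M)$ whenever $\Lambda$ contains a filter with memory $h$ and
$$E\|g-L^jg\|^2\le Ch^{-1}e^{j/(2h)}\qquad(j\ge1). \tag{9}$$

We return to model (1). Let $P_k$ and $E_k$ refer to conditioning on $\{\tau=k,f_0=0\}$.

**Lemma 3.** *We have $E_k\|f-L^jf\|^2\le C\{j/\mu+\min(j,k+1)/M\}$. Moreover, with $P_k$-probability at least $3/4$, every filter with $m(w)\ge2Ak$ satisfies $(w*f)_0\ge\Delta/10$.*

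**Proof.** The difference $f_s-f_{s-j}$ vanishes unless $(s-j,s]$ contains a break. The break at $-k$ affects $\min(j,k+1)$ times $s\le0$, each of weight at most $A/M$. Earlier breaks keep their original law. This proves the first assertion.

Under $P_k$, the indicators $\chi_i=1\{f_{-k-i}=0\}$, $i\ge1$, form a stationary chain conditioned on $\chi_1=0$. Without the conditioning, the maximal ergodic inequality gives
$$P\Big(\sup_n\frac1n\sum_{i\le n}\chi_i>\frac45\Big)\le\frac54E\chi_1=\frac58.$$
This event contains $\{\chi_1=1\}$, which has probability $1/2$. Its probability given $\chi_1=0$ is thus at most $1/4$. Outside it, $\sum_{i\le n}f_{-k-i}\ge n\Delta/5$ for all $n$, and summation by parts yields
$$(w*f)_0\ge\frac\Delta5\sum_{j>k}w_j\ge\frac\Delta5\Big(1-\frac{Ak}{m(w)}\Big)\ge\frac\Delta{10}.\qquad∎$$

### 3.3. Three sources of filtering error

The first source is delay. A long validation window penalizes short filters so heavily that they are not selected until well after a break.

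**Lemma 4.** *There is a constant $K_0\ge1$ with the following property. If $r\ge1$, $M\ge K_0^2r^2$, and some filter in $\Lambda$ has memory in $[K_0r,\ \mu/(K_0r)]$, then $\mathrm{MSFE}\ge cr/\mu$.*

**Proof.** Put $\ell=K_0r$, so that $\ell^2\le\min(M,\mu)$, and fix $0\le k\le r$. Lemma 3 gives $E_k\|f-L^jf\|^2\le Cj/\ell^2$. By Lemma 3 and (7), a filter with memory $h\in[\ell,\mu/\ell]$ satisfies
$$E_k\|\widehat f_w-f\|^2\le C(1/h+h/\mu+r/M)\le C/\ell.$$
Thus (8) holds under $P_k$, with $C_0$ independent of $K_0$.

Using Lemma 1, choose $K_1\ge2A$ so that $P_k(Z_{K_1r}>\Delta/20)\le1/8$. Using Lemma 2, choose $K_0$ so that $P_k(\widehat m\le K_1r)\le C\sqrt{K_1/K_0}\le1/8$. Lemma 3 then gives $P_k(\widehat f_0\ge\Delta/20)\ge1/2$. Summing over $k\le r$ completes the proof. ∎

The other two bounds use a change of measure. We show that the selected filter follows a small rise in the trend. It must then sometimes report such a rise when none has occurred. This is the reasoning behind the adaptation lower bounds of [7] and [1].

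Let $0\le a_s\le K$ be supported on finitely many times at which $f_s=0$. Replacing the law of $Y_s$ by $Q_{a_s}$ at these times changes the given law $P$ into a law $Q$ with trend $g=f+a$. By (C2), $\mathrm{KL}(Q,P)\le C_K\sum_sa_s^2$. For any event $F$, the data processing inequality gives $\mathrm{KL}(Q,P)\ge Q(F)\log\{1/P(F)\}-\log2$. Hence
$$P(F)\ge\exp\Big\{-\frac{C_K\sum_sa_s^2+\log2}{Q(F)}\Big\}. \tag{10}$$
In the next two proofs, $c$ and $C$ do not depend on $K$ until $K$ has been fixed.

The second source of error is a gap among the available memories.

**Lemma 5.** *Let $1\le\alpha\le M$ and $\alpha\log^2\mu\le\beta\le\mu$. Suppose that $M\log^2\mu\le\beta$ or $\alpha^2\le\min(M,\mu)$. If no filter in $\Lambda$ has memory in $(\alpha,\beta)$, then $\mathrm{MSFE}\ge c\beta/(\alpha\mu)$.*

**Proof.** It suffices to show that $E_k\widehat f_0^{\,2}\ge c/\alpha$ for every integer $k\in[\beta/(4A),\beta/(2A)]$. If all memories are at least $\beta$, this follows from Lemmas 1 and 3.

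Otherwise let $h$ be the largest memory not exceeding $\alpha$. For a constant $K\ge1$, obtain $Q$ from $P_k$ by using
$$a_s=h^{-3/2}(Kh-|s|)_+,\qquad s\le0.$$
For large $\mu$ we have $Kh\le k$, so $f$ vanishes on the support of $a$. Also $\sum_sa_s^2\le2K^3$.

The sequence $f$ satisfies (9). If $M\log^2\mu\le\beta$, this follows from (5) with $n=k$. If $\alpha^2\le\min(M,\mu)$, Lemma 3 gives the stronger bound $Cj/h^2$. Since $\|a-L^ja\|^2\le j^2/h^3$, the trend $g=f+a$ also satisfies (9), uniformly in $K$.

By Lemmas 1 and 2, there is a constant $c_1>0$ such that, with $Q$-probability at least $1/2$, the event of Lemma 3 occurs and
$$\widehat m\ge c_1h,\qquad Z_{c_1h}\le C/\sqrt h,\qquad Z_\beta\le\Delta/20.$$
If $\widehat m\ge\beta$, we then have $\widehat f_0\ge\Delta/20$, because $a\ge0$. If $\widehat m\le h$, then $f\ge0$ and (3) give
$$\widehat f_0\ge h^{-3/2}\sum_j\widehat w_j(Kh-j)-\frac C{\sqrt h}\ge\frac{K-C}{\sqrt h}.$$
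Fix $K$ large. Then $Q(\widehat f_0\ge c/\sqrt\alpha)\ge1/2$, and (10) gives $P_k(\widehat f_0\ge c/\sqrt\alpha)\ge c$. ∎

The third source is the mere presence of a candidate, whatever else the family contains.

**Lemma 6.** *Suppose that $\Lambda$ contains a filter $w^0$ with memory $h$, where $M+h\le\mu^{4/5}$ and $M^2h\le\mu^2$. Then, for a constant $C_1$,*
$$\mathrm{MSFE}\ge \frac ch\,e^{-C_1M/h}.$$

**Proof.** Fix a path $f$ that vanishes on $[-\mu,0]$. Such paths have total probability at least $c$. For a constant $K\ge1$ put
$$\kappa=K/\sqrt h,\qquad n=\lceil K(M+h)\rceil\le\mu,\qquad a_s=\kappa\,1\{-n\le s\le0\}.$$
We work under the corresponding law $Q$, with $g=f+a$.

*Step 1: the filter $w^0$ follows the rise.* Apply (5) at $n$ and at $\mu$. For $j\ge0$ this gives
$$\|L^jg-\kappa\|^2\le C\big(\kappa^2e^{-K/2}+e^{-\mu^{1/5}/2}\big)e^{j/(2h)}\le Ch^{-1}e^{j/(2h)}. \tag{11}$$
In particular, (9) holds. By Jensen's inequality and (6), the sequence $\eta=\widehat f_{w^0}-\kappa$ satisfies $E\|\eta\|^2\le C/h$ and $E\langle\xi,\eta\rangle^2\le C/(Mh)$.

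*Step 2: the past means of a filter are controlled by its present mean.* Put $T_k=\sum_{i\ge k}\omega_i\xi_{-i}$, so that $ET_k^2\le CM^{-1}e^{-k/M}$. For a bounded sequence $x$ with increments $d_k=x_{-k}-x_{1-k}$,
$$\langle\xi,x-x_0\rangle=\sum_{k\ge1}d_kT_k,\qquad \|x-x_0\|\le C\sum_{k\ge1}|d_k|e^{-k/(2M)}.$$

For $x=w*f$ we have $d_k=\sum_j(w_j-w_{j+1})f_{-k-j}-w_1f_{-k}$. Since $w_j\le1/j$, it follows that $|d_k|\le\delta_k$, where $\delta_k=2\Delta/\mu$ for $k\le\mu/2$ and $\delta_k=\Delta$ otherwise. By our hypotheses,
$$\sum_k\delta_ke^{-k/(2M)}\le CM/\mu\le C/\sqrt h.$$

For $x=w*a$ we have $x_s=\kappa\sum_{j\le s+n}w_j$ when $s\le0$. Thus $0\le x_s\le x_0$ and $\sum_kd_k^2\le A\kappa^2/m(w)$.

Consequently, for every filter, $u_w=w*g\ge0$ satisfies
$$\|u_w\|\le u_{w,0}+\frac C{\sqrt h},\qquad |\langle\xi,u_w-u_{w,0}\rangle|\le V_1+\frac{C\kappa V_2}{\sqrt{m(w)}}. \tag{12}$$
Here $V_1=\sum_{k\ge1}\delta_k|T_k|$ and $V_2=(\sum_{k\ge1}T_k^2)^{1/2}$, so that $EV_1\le C/\sqrt{Mh}$ and $EV_2\le C$.

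*Step 3: an event of constant probability.* We have $ET_0=0$, $ET_0^2\ge c/M$ and $ET_0^4\le C/M^2$. Hölder's inequality gives $E(T_0)_+\ge c/\sqrt M$. The Paley–Zygmund inequality then gives $Q(T_0\ge c/\sqrt M)\ge p$ for a constant $p>0$.

By Lemmas 1 and 2 and Markov's inequality, the following hold together with probability at least $p/2$:
$$c\le\sqrt M\,T_0\le C,\qquad \widehat m\ge c_1\min(h,M),\qquad V_2\le C,$$
$$Z_{c_1h}+\|\eta\|+\sqrt M\big(|\langle\xi,\eta\rangle|+V_1\big)\le C/\sqrt h.$$
The constant $c_1\in(0,1)$ depends on neither $h$ nor $K$.

We may assume that $h\le M$, or else that no memory lies in $[c_1M,h)$. Indeed, if $h>M$, replace $h$ by the smallest memory $h'\ge c_1M$ in the family. The hypotheses remain valid, and the conclusion for $h'$ gives $\mathrm{MSFE}\ge ce^{-C_1/c_1}/h$. With this assumption, $\widehat m\ge c_1h$ on the above event.

*Step 4: comparison of prediction errors.* Put $H=\kappa+M^{-1/2}$ and work on the event of Step 3. By (11),
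$$\|Y\|^2-\rho_0(w^0)=\|g\|^2-\|g-\kappa-\eta\|^2+2\kappa T_0+2\langle\xi,\eta\rangle\ge H\big(c\kappa-C/\sqrt h\big).$$
For $w=\widehat w$, the bound $\|g\|\le C\kappa$ and (12) give
$$\begin{aligned}\|Y\|^2-\rho_0(w)&\le2\langle Y,\widehat f_w\rangle\\&=2\big\{\langle g,u_w+z_w\rangle+u_{w,0}T_0+\langle\xi,u_w-u_{w,0}\rangle+\langle\xi,z_w\rangle\big\}\\&\le CH\big(u_{w,0}+1/\sqrt h\big).\end{aligned}$$
Since $\rho_0(\widehat w)\le\rho_0(w^0)$, we obtain
$$\widehat f_0=u_{\widehat w,0}+z_{\widehat w,0}\ge(cK-C)/\sqrt h.$$
Fix $K$ large. Then $Q(\widehat f_0\ge1/\sqrt h)\ge p/2$ and $\sum_sa_s^2\le C(1+M/h)$. The result follows from (10). ∎

### 3.4. An upper bound for moving averages

For moving averages, the same three sources also give an upper bound. We identify a moving average with its window.

**Lemma 7.** *Use the rolling window of length $M$. Let $\Lambda\subset\Lambda_{\rm dyad}$ contain a window in $[\sqrt M/2,\sqrt M]$, and let its largest window be $\bar m\ge M$. If $m_*$ is its largest window not exceeding $M$, then*
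$$\mathrm{MSFE}\le C\Big\{\sum_{m\in\Lambda}\frac{e^{-cM/m}}m+\frac{\bar m}{\mu m_*}+\frac{\sqrt M+\log\mu}\mu+\frac{M^2}{\mu^2}\Big\}. \tag{13}$$

**Proof.** Put $R(m)=M\,E(\|\widehat f_m-f\|^2\mid f)$ and $R_*=\min_{m\in\Lambda}R(m)$. Note that $R(m)\ge M/(Bm)$.

*Selection probabilities.* Condition on $f$. Write $W\xi$, $\Pi\xi$ and $b$ for the restrictions of $z_m$, $\xi$ and $b_m$ to $[-M,-1]$. The matrix $W$ has operator norm at most one and squared Frobenius norm $M/m$. The variable $MD(m)$ has mean $R(m)$. Its quadratic part has matrix $G=W^\top W-2\Pi^\top W$, with $\|G\|_{\rm op}\le3$ and $\|G\|_F^2\le9BR(m)$. The coefficients of its linear part have Euclidean norm at most $4|b|\le4\sqrt{R(m)}$.

For independent, centered, uniformly sub-Gaussian coordinates, the Hanson–Wright inequality [12] states that
$$P\big(|\xi^\top G\xi-E\xi^\top G\xi|\ge x\big)\le2\exp\big\{-c\min\big(x^2/\|G\|_F^2,\ x/\|G\|_{\rm op}\big)\big\}.$$
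Together with the sub-Gaussian bound for the linear part, it gives
$$P\big(|MD(m)-R(m)|\ge x/4\mid f\big)\le4e^{-cx}\qquad\text{for }x\ge R(m).$$
Apply this, with $x=R(m)$, to $m$ and to the window attaining $R_*$. We obtain
$$P(\widehat m=m\mid f)\le8e^{-cR(m)}\qquad\text{whenever }R(m)>2R_*. \tag{14}$$

*The size of $R_*$.* Let $J$ be the number of breaks in $(-2M,0]$. Then $EJ=2M/\mu$ and $P(J\ge2)\le2M^2/\mu^2$. For $m\le M$ we have $R(m)\le BM/m+\Delta^2Jm$.

Use the window $\bar m$ if $\tau\ge M+\bar m$. Otherwise use $m_*$ if $J=0$, and the window near $\sqrt M$ if $J\ge1$. This gives
$$\frac{ER_*}M\le C\Big(\frac1{\bar m}+\frac{\bar m}{\mu m_*}+\frac{\sqrt M}\mu\Big),$$
which is bounded by the right side of (13), since $\bar m\ge M$.

*The stochastic error.* Given $f$, the $L_2$-norm of $z_{m,0}^2$ is at most $C/m$. The windows with $R(m)\le2R_*$ satisfy $m\ge M/(2BR_*)$, so their reciprocals sum to at most $CR_*/M$. For the other windows, use (14) and the Cauchy–Schwarz inequality. Hence
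$$E(z_{\widehat m,0}^2\mid f)\le \frac{CR_*}M+C\sum_{m\in\Lambda}\frac{e^{-cM/m}}m.$$

*The bias.* We have $|b_{m,0}|\le\Delta$, and $b_{m,0}=0$ for $m\le\tau$. On $-\tau\le s\le0$ the quantity $|b_{m,s}|$ is nonincreasing, because only observations at the current level enter the window. Thus $R(m)\ge\min(\tau,M)\,b_{m,0}^2$. If $\tau>M/2$, it follows from (14) that
$$E(b_{\widehat m,0}^2\mid f)\le\frac2M\sum_{m>\tau}R(m)P(\widehat m=m\mid f)\le\frac CM\big(R_*+\#\{m\in\Lambda:m>\tau\}\big).$$
The last count has mean at most $2\bar m/\mu$, so this case is covered by (13).

Now let $\tau\le M/2$, and let $K$ be a large constant. The events $\{J\ge2\}$ and $\{\tau<K(\sqrt M+\log\mu)\}$ contribute at most the last two terms of (13). Outside them, $J=1$ and $R_*\le C\sqrt M$.

For $1\le k\le\tau/4$, the times $-\tau-k$ and $-\tau+k-1$ then lie in the validation window, and the trend differs by $\Delta$ between them. If $m>\tau$, the moving average of $f$ differs between them by at most $2k\Delta/m\le\Delta/2$. One of the two biases is therefore at least $\Delta/4$ in absolute value. Hence $R(m)\ge c\tau>2R_*$, and (14) gives $P(\widehat m>\tau\mid f)\le8\mu e^{-c\tau}\le1/\mu$.

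The inequality $(\widehat f_0-f_0)^2\le2z_{\widehat m,0}^2+2b_{\widehat m,0}^2$ completes the proof. ∎

### 3.5. Best attainable rates

**Theorem 1.** *Assume (C1) and (C2), and let $\mu$ be sufficiently large.*

*(i) For every finite family $\Lambda$ of filters and all validation weights with any memory $M\ge1$, in the sense of (2),*
$$\mathrm{MSFE}\ge c\,\mu^{-3/4}(\log\mu)^{1/4}.$$

*(ii) The reverse inequality holds, with another constant, for the rolling window of length $M=\lfloor(\mu\log\mu)^{1/2}\rfloor$ and three suitable members of $\Lambda_{\rm dyad}$ with*
$$m_1\asymp(\mu\log\mu)^{1/4},\qquad m_2\asymp(\mu/\log\mu)^{1/2},\qquad m_3\asymp\mu^{3/4}(\log\mu)^{-1/4}.$$

**Proof.** Put $r=(\mu\log\mu)^{1/4}$. The claimed order is $r/\mu=(\log\mu)/r^3$.

(i) Suppose first that $M\ge K_0^2r^2$. If some memory lies in $[K_0r,\mu/(K_0r)]$, apply Lemma 4. Otherwise apply Lemma 5 with these endpoints. It gives $\mathrm{MSFE}\ge c/r^2\ge cr/\mu$.

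Suppose next that $M<K_0^2r^2$, and put
$$\alpha=\max(1,\ 8C_1M/\log\mu),\qquad\beta=\mu/r.$$
For large $\mu$ we have $\alpha\le M$ and $M\log^2\mu\le\beta$. If no memory lies in $(\alpha,\beta)$, Lemma 5 gives
$$\mathrm{MSFE}\ge\frac c{\alpha r}\ge\frac{c\log\mu}{r^3}.$$
If some memory $h$ lies in $(\alpha,\beta)$, Lemma 6 applies, because $M+h\le\mu^{4/5}$ and $M^2h\le K_0^4r^3\mu\le\mu^2$. For $h\ge M$ it gives $\mathrm{MSFE}\ge c/\beta=cr/\mu$. For $h<M$ it gives $\mathrm{MSFE}\ge c\mu^{-1/8}/r^2\ge cr/\mu$.

(ii) Let $m_1,m_2,m_3$ be the largest powers of two not exceeding $\sqrt M$, $M/(K\log\mu)$ and $\mu/r$, respectively. Then $m_*=m_2$ and $\bar m=m_3$ in Lemma 7. For a large constant $K$, the windows $m_1$ and $m_2$ contribute at most $2/\mu$ to the sum in (13). All the remaining terms are $O(r/\mu)$. ∎

In practice, and in the experiments of [2], the candidates form a geometric grid. Such a grid always contains a memory comparable to $M$, within its range, and this changes the exponent.

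**Theorem 2.** *Assume (C1) and (C2), and fix $q\ge2$. Suppose that for every $1\le x\le\mu^{2/3}$ some filter in $\Lambda$ has memory in $[x,qx]$. Then, for $\mu\ge\mu_0(q)$ and all validation weights with memory $M$,*
$$\mathrm{MSFE}\ge c_q\Big(\frac1M+\frac{\sqrt{\min(M,\mu)}}\mu\Big)\ge c_q\,\mu^{-2/3}.$$
*For $\Lambda=\Lambda_{\rm dyad}$ and a rolling window with $M\le\mu^{2/3}$, we have $\mathrm{MSFE}\asymp1/M$. In particular, $M=\lfloor\mu^{2/3}\rfloor$ attains the order $\mu^{-2/3}$.*

**Proof.** If $M\le\mu^{2/3}/q$, the term $1/M$ dominates. Apply Lemma 6 with $h\in[M,qM]$.

Otherwise the second term dominates, up to a factor depending on $q$. Apply Lemma 4 with $r=\sqrt{\min(M,\mu)}/(qK_0)$, using a memory in $[\sqrt\mu,q\sqrt\mu]$.

For $\Lambda_{\rm dyad}$ we have $m_*>M/2$, and the sum in (13) is $O(1/M)$. When $M\le\mu^{2/3}$, so are the other terms. ∎

The fourth root in Theorem 1 has a simple interpretation. Each break costs $\sqrt M$ in delay, $m_3/m_2$ while the middle window stands in for the longest one, and $\mu/m_3$ over the rest of the regime. To avoid being selected by chance, the middle window must satisfy $m_2\lesssim M/\log\mu$. The square of the first cost, multiplied by the other two, is then at least of order $\mu\log\mu$.

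The optimal family is sensitive to additions. By Lemma 6, adding one window of order $M$ to the design in Theorem 1(ii), with $M$ unchanged, raises its error to at least $c(\mu\log\mu)^{-1/2}$.

These results do not contradict the oracle inequality of [2]. They show that its local version does not make the data-driven and ideal errors comparable, even for a family of logarithmic size. The loss is due to the selection rule: when the levels are known, rounding a moving average of length $\lceil K\log\mu\rceil$, with $K$ large, to the nearer level already gives error $O(\mu^{-1}\log\mu)$.

Our lower bounds do not cover nonlinear filters, weights with polynomial tails, or a validation length that is itself chosen locally from the data. The comparisons are asymptotic, and the constants have not been optimized.

## 4. Application to volatility estimation

Consider returns $R_t=\sigma_t\varepsilon_t$. Let $\sigma_t$ be a stationary chain that switches between two fixed positive values with probability $1/\mu$ per step. The $\varepsilon_t$ are independent standard normal variables, independent of $(\sigma_t)$.

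Following [2] and [8], filter the transformed returns $Y_t=|R_t|^\gamma$. This is model (1) with $f_t=C_\gamma\sigma_t^\gamma$ and $C_\gamma=E|\varepsilon_t|^\gamma$. The volatility estimate is $\widehat\sigma_0=(\widehat f_0/C_\gamma)^{1/\gamma}$. The next result includes the choice $\gamma=1/2$ recommended in those papers, and the candidates may have the exponential weights used in RiskMetrics [10].

**Theorem 3.** *For fixed $0<\gamma\le1$, Theorems 1 and 2 hold in this model. They remain true with $E(\widehat\sigma_0-\sigma_0)^2$ in place of the MSFE.*

**Proof.** Condition (C1) holds because $|\varepsilon_t|^\gamma\le1+|\varepsilon_t|$.

To verify (C2), for $a\le1$ let $Q_a$ be the law of $(y_0+a)|\varepsilon_t|^\gamma/C_\gamma$. With $\theta=(1+a/y_0)^{2/\gamma}$,
$$\mathrm{KL}(Q_a,Q_0)=\tfrac12(\theta-1-\log\theta)\le Ca^2.$$
For $a>1$ let $Q_a$ be uniform on $[y_0+a-1,\ y_0+a+1]$. The density of $Q_0$ is positive and continuous on $(0,\infty)$, so the divergence is bounded for $1<a\le K$. All these laws are regular with a common $B$. This proves the first assertion.

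Put $p=1/\gamma\ge1$. For $x\ge0$ and $y$ equal to either level,
$$c|x-y|\le|x^p-y^p|\le C\big(|x-y|+|x-y|^p\big).$$
The left inequality transfers the lower bounds. Since the bias is bounded, the right inequality gives
$$(\widehat\sigma_0-\sigma_0)^2\le C\big(b_{\widehat m,0}^2+z_{\widehat m,0}^2+|z_{\widehat m,0}|^{2p}\big).$$
The only property of $z_{m,0}^2$ used in Lemma 7 was that its conditional $L_2$-norm is at most $C/m$. By sub-Gaussianity, $|z_{m,0}|^{2p}$ has the same property. The upper bounds therefore transfer as well. ∎
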